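# What a Study with a Different Outcome Is Worth: Minimax Exponents for Treatment Effects under an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers often wish to strengthen a study with a larger one that recorded the outcome on another scale, although nobody was measured on both. Parikh et al. (2025) showed that this does not lower the efficiency bound when the covariate-dependent affine link between the scales is unknown. We show that it can nevertheless improve the rate of convergence, and we determine by what power of the sample size.

We consider a primary study of size $n$ with an unknown propensity score, and a two-arm auxiliary study of size $N=\lceil n^\gamma\rceil$. Errors are Gaussian. The $d$ covariates have unknown densities that are bounded above and below but need not be smooth. The propensity score, the outcome regressions and the link have known Hölder smoothness $p$, $s$ and $\ell\ge s$. Up to a factor $n^{o(1)}$, the minimax error for the average treatment effect is

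$$
n^{-1/2}+n^{-p/d}K^{-s/d},\qquad K=\max\Big\{n,\ \min\big(N,\ (nN)^{d/(d+4s)},\ n^{\ell/s}\big)\Big\}.
$$

By comparison, $K=n$ without the auxiliary study and $K=\max\{n,N\}$ with a known link. When $p>0$ and $s+p<d/2<\ell+p$, a large enough auxiliary study restores uniformly valid root-$n$ inference, which the primary study alone cannot support. We find the critical exponent of its size. The upper bound extends to nonlinear links in a reproducing kernel Hilbert space ball, and the link never has to be identified.

## 1 Introduction

Studies of the same treatment often use different instruments for the same clinical construct. Opioid withdrawal, for example, is rated by patients in some studies and by clinicians in others. Parikh et al. (2025) formalized this situation. They assumed that the two conditional means are related through a scale $\alpha(X)$ and a shift $\beta(X)$, and that no individual has both outcomes recorded. They found that a known link lowers the efficiency bound and an unknown link does not. For an unknown link they proposed a two-stage estimator whose benefits appear only in a remainder term.

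An efficiency bound describes attainable precision only when that remainder can be made negligible. This may be impossible when the propensity score is unknown and there are many covariates. The remainder then determines the error, and the motivating question is still open: *how much can an auxiliary study with a different outcome help if the link is unknown, and how large must that study be?*

**Contributions.** We answer this question for the average treatment effect (ATE), under Hölder smoothness and bounded but otherwise arbitrary covariate densities.

- We determine the minimax exponent under each of the three link scenarios of Parikh et al., for every polynomial relation between the sample sizes. An unknown link can yield a polynomial gain, and in part of the parameter range it yields the same exponent as a known link.
- When $p>0$ and $s+p<d/2<\ell+p$, we find the critical auxiliary sample size for root-$n$ inference. Not knowing the link multiplies it by $n^{(1-4p/d)_+}$.
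- We give an estimator that attains these exponents without identifying the link. It also handles nonlinear links in a reproducing kernel Hilbert space (RKHS).

Section 2 reviews related work and Section 3 gives the setup. Section 4 contains the theorems and estimators, Section 5 works through an example, and Section 6 concludes. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2 Relevant Literature

Three lines of work are closest to ours.

**Data Integration with Different Outcomes.** Our model is a Hölder version of that of Parikh et al. (2025). In our notation, their bound for the two-stage outcome regression with known $\beta$ is $n^{-\ell/(2\ell+d)}+N^{-s/(2s+d)}$. They give no minimax lower bound. Li (2026) calibrates an observational contrast to an experiment through a finite-dimensional link, assuming an invertible Gram matrix and a first-stage error of $o_p(n^{-1/2})$. Wang et al. (2026) use secondary outcomes recorded in both studies. Shirota (2026) obtains matching minimax bounds for borrowing under limited overlap, with one covariate, a known design density and a smooth additive discrepancy. The unknown *scale* is what produces our term $(nN)^{d/(d+4s)}$.

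**Functional Estimation under Low Smoothness.** Robins et al. (2008, 2009) developed minimax theory for treatment effects below the root-$n$ rate. The exponent $(s+p)/d$ is familiar from single-study upper bounds that undersmooth the two nuisance functions on separate folds (Newey and Robins, 2018; McClean et al., 2024), and we borrow that device. Our lower bounds use moment matching (Lepski et al., 1999). Aronow and Lopatto (2026) apply moment matching under a rough design to variance estimation, and Hou and Li (2026) show that design roughness changes the rate for conditional effects.

**Regression with Unpaired Data.** Learning the link is a two-sample instrumental variable problem, with the covariates as possibly weak instruments (Singh et al., 2019; Schur et al., 2026). Our update is the two-replicate stochastic gradient of Chen et al. (2024), with constant steps and averaging as in Bach and Moulines (2013). That a functional can be estimable when the underlying function is weakly identified is the theme of Bennett et al. (2022). We add an error bound for linear functionals of the fit that is accurate enough to meet the lower bounds.

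## 3 Preliminaries

**Setup and Notations.** The primary study ($S=0$) provides $n$ independent copies of $(X,T,Y)$. An independent auxiliary study ($S=1$) provides $N=\lceil n^\gamma\rceil$ independent copies of $(X,T,W)$, for a fixed $\gamma>0$. Here $X\in[0,1]^d$ and $T\in\{0,1\}$. Write

$$
\nu_Y^t(x)=\mathbb E[Y(t)\mid X=x],\qquad \nu_W^t(x)=\mathbb E[W(t)\mid X=x],\qquad \pi(x)=\Pr(T=1\mid X=x,S=0).
$$

The target is $\tau=\mathbb E[\nu_Y^1(X)-\nu_Y^0(X)\mid S=0]$.

For $a>0$, the ball $\mathcal C^a(L)$ consists of functions whose derivatives up to order $\lceil a\rceil-1$ are bounded by $L$, with those of top order $(a-\lceil a\rceil+1)$-Hölder with constant $L$. The ball $\mathcal C^0(L)$ consists of all measurable functions bounded by $L$. Constants, including those in $\lesssim$ and $\asymp$, depend only on fixed model parameters. Bounds are asserted for all large $n$, uniformly over the model.

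**Assumptions & Identification.** Fix $0<\epsilon\le1/4$ and $L\ge2$.

- **A.1** *(Study ignorability)* The potential outcomes are independent of $S$ given $X$.
- **A.2** *(Treatment positivity)* Both studies have propensity scores in $[\epsilon,1-\epsilon]$.
- **A.3** *(Covariate overlap)* Both studies have covariate densities in $[\epsilon,1/\epsilon]$.
- **A.4** *(Treatment ignorability)* The potential outcomes are independent of $T$ given $(X,S)$.

These assumptions identify $\nu_Y^t$ and $\nu_W^t$ as regressions within arm $t$. We take $Y-\nu_Y^T(X)$ and $W-\nu_W^T(X)$ to be standard normal given $(X,T)$. The upper bounds on risk use only that these errors have bounded conditional variance.

**Influence Function.** The usual doubly robust score in the primary study is

$$
\psi=\nu_Y^1(X)-\nu_Y^0(X)+\frac{T\{Y-\nu_Y^1(X)\}}{\pi(X)}-\frac{(1-T)\{Y-\nu_Y^0(X)\}}{1-\pi(X)}.
$$

Its mean is $\tau$, and its variance is the nonparametric efficiency bound for that study (Hahn, 1998).

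## 4 Data Integration with an Unknown Outcome Link

We adopt the link of Parikh et al. (2025).

- **A.5** *(Outcome link)* $\nu_Y^t=\alpha\,\nu_W^t+\beta$ for $t=0,1$, where $\alpha$ and $\beta$ are functions of $x$.

### 4.1 Assumption Sets on $\alpha(X)$ and $\beta(X)$

We consider their three states of knowledge.

- **A.5(a)** Both $\alpha$ and $\beta$ are known.
- **A.5(b)** Only $\beta$ is known.
- **A.5(c)** Neither is known.

**Function Class Complexity Assumption.** We use Hölder classes in place of their entropy conditions.

- **A.6** $\nu_W^0,\nu_W^1\in\mathcal C^s(L)$, $\ \alpha,\beta\in\mathcal C^\ell(L)$ and $\pi\in\mathcal C^p(L)$, for known $\ell\ge s>0$ and $p\ge0$.

*Remark 1.* No smoothness is required of the covariate densities or of the auxiliary propensity score. Taking $p=0$ removes it for $\pi$ too. The functions $\nu_W^t$ may vanish, so $\alpha$ need not be identified.

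### 4.2 Minimax Bounds

Consider the risk $\inf_{\hat\tau}\sup\{\mathbb E(\hat\tau-\tau)^2\}^{1/2}$, with the supremum over A.1–A.6. Call it $R_0$ when $\hat\tau$ uses only the primary sample. Call it $R_a$, $R_b$ or $R_c$ when $\hat\tau$ uses both samples and the knowledge in A.5(a), (b) or (c). Then $R_a\le R_b\le R_c\le R_0$. For $e\ge1$, put

$$
r(e)=\min\Big\{\frac12,\ \frac{p+se}{d}\Big\}.
$$

We begin with two benchmarks.

**Theorem 1 (Primary data only).** *Under A.1–A.6, $R_0=n^{-r(1)+o(1)}$.*

**Theorem 2 (Known link).** *Under A.1–A.6, $R_a=n^{-r(e_a)+o(1)}$, where $e_a=\max\{1,\gamma\}$.*

Next is our main result.

**Theorem 3 (Unknown link).** *Under A.1–A.6, both $R_b$ and $R_c$ equal $n^{-r(e_c)+o(1)}$, where*

$$
e_c=\max\Big\{1,\ \min\Big(\gamma,\ \frac{(1+\gamma)d}{d+4s},\ \frac{\ell}{s}\Big)\Big\}.
$$

Informally, $K=n^{e_c}$ is the number of covariate cells at which the outcome regression can be corrected for bias. Three things limit it. The cells must contain auxiliary units, so $K\le N$. The link must be resolved by the primary sample, so $K^{-s/d}\ge n^{-\ell/d}$. Finally, an oscillation of height $K^{-s/d}$ in $\nu_W^t$ has to be converted to the primary scale. About $nN/K$ cross-study pairs share a cell, and each carries a signal of size $\alpha K^{-2s/d}$. Conversion therefore requires $K^{1+4s/d}\le nN$.

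**Corollary 1.** *With an unknown link, integration improves the minimax exponent if and only if*

$$
s+p<d/2,\qquad \ell>s,\qquad \gamma>\max\{1,4s/d\}.
$$

*If $\gamma\le\min\{d/(4s),\ell/s\}$, the exponent is the same as with a known link.*

Once the bias is small enough, ordinary inference becomes available.

**Theorem 4 (Inference).** *Assume A.1–A.6 with $p>0$. Let $e=e_a$ under A.5(a) and $e=e_c$ otherwise. If $p+se>d/2$, the estimator $\hat\tau$ defined below satisfies*

$$
\hat\tau=\frac1n\sum_{i=1}^n\psi_i+o_p(n^{-1/2})
$$

*uniformly over the model. The Wald interval based on the sample variance of its scores has asymptotically nominal coverage, uniformly over the model.*

**Corollary 2 (Critical auxiliary sample size).** *Suppose $p>0$ and $s+p<d/2<\ell+p$. Define*

$$
\gamma_a=\frac{d-2p}{2s},\qquad \gamma_c=\gamma_a+\Big(1-\frac{4p}{d}\Big)_+.
$$

*With an unknown link, Theorem 4 applies if $\gamma>\gamma_c$, and the minimax risk is polynomially larger than $n^{-1/2}$ if $\gamma<\gamma_c$. With a known link, the same holds with $\gamma_a$ in place of $\gamma_c$.*

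Both corollaries follow by solving the inequalities in the formulas for $e_a$ and $e_c$.

*Remark 2.* These results are consistent with the efficiency calculations of Parikh et al. The variance in Theorem 4 is the primary-only bound. The auxiliary study makes that bound uniformly attainable.

### 4.3 ATE Estimation with Primary Data Only or under A.5(a)

We describe the treated arm, writing $g=\nu_Y^1$ and $a=1/\pi$. The control arm is symmetric. Let $b=\lceil\log^2n\rceil$. A *grid of size $k$* divides $[0,1]^d$ into $k$ equal cubes. Grid sizes are always rounded down to powers of $2^d$, so that grids are nested.

A *packet* is a set of $v\ge b$ units from one study that lie in one cube $Q$. Let $\mathbf p$ be a basis of the polynomials of degree at most $\max\{s,p\}$, orthonormal for the uniform law on $Q$. For $x\in Q$, the packet has local polynomial weights

$$
w_j(x)=v^{-1}\mathbf p(x)^\top\hat\Omega^{-1}\mathbf p(X_j),\qquad \hat\Omega=v^{-1}\sum_j\mathbf p(X_j)\mathbf p(X_j)^\top .
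$$

The weights are set to zero if the least eigenvalue of $\hat\Omega$ is below $\epsilon^3/2$. Packets are filled in sampling order, without replacement.

Split the primary sample into three equal folds, discarding at most two units.

1. **Inverse propensity.** In fold 1, use a grid of size $n/b^3$ and take $b$ packets of size $b$ per cube. Packet $i$ gives $\hat\pi_i(x)=\sum_jw_j(x)T_j$, clipped to $[\epsilon/2,1]$. Set
$$
\hat a(x)=\sum_{j=0}^{b}\prod_{i=1}^{j}\{1-\hat\pi_i(x)\}.
$$

2. **Outcome prediction.** With primary data only, use fold 2, a grid of size $n/b^5$ and one packet of $b^4$ treated units per cube. Set $\hat g(x)=\sum_jw_j(x)Y_j$. Under A.5(a) with $\gamma\le1$, use this same fit. Under A.5(a) with $\gamma>1$, take the packets from the auxiliary sample on a grid of size $N/b^5$, and set $\hat g(x)=\alpha(x)\sum_jw_j(x)W_j+\beta(x)$. In each case the prediction for unit $i$ is $\hat g_i=\hat g(X_i)$.

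3. **Score.** For $i$ in fold 3, set $\hat\psi_i^1=\hat g_i+T_i\hat a(X_i)(Y_i-\hat g_i)$.

Rotate the folds so that every unit receives a score $\hat\psi_i=\hat\psi_i^1-\hat\psi_i^0$. Let $\hat\tau$ be their average, clipped to $[-3L^2,3L^2]$. If any step runs out of units, set $\hat\tau=0$.

### 4.4 Estimation under A.5(b) and A.5(c)

Only Step 2 changes. Put $e_*=\min\{e_c,d/(2s)\}$. If $e_*\le1$, use the primary-only fit. Otherwise define

$$
K=n^{e_*},\qquad \rho=K^{-s/d},\qquad \ell_*=\min\{\ell,d/2\}.
$$

Take grid sizes $k=K/b^8$ and $m=\rho^{-d/\ell_*}$, so that $m\le n\le k$ for large $n$. Also set

$$
M=\Big\lfloor \frac{N}{kb^3}\Big\rfloor,\qquad \lambda=b^8\rho^2,\qquad n_*=\lfloor\epsilon n/6\rfloor,\qquad \eta=\frac1{n_*\lambda}.
$$

**Features.** Consider each grid size $m_l=2^{ld}\le m$, $l\ge0$. On every cube of that grid, take a Lebesgue-orthonormal basis of the polynomials of degree less than $\ell_*$, extended by zero. Let $\Phi_l(x)$ list these functions, multiplied by $m_l^{-\ell_*/d}$. Define

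$$
\Psi(w,x)=\big(w\Phi_l(x),\ \Phi_l(x)\big)_l .
$$

**Matching.** To form a *replicate* at $x$, take $M$ unused packets of $b$ treated auxiliary units from the cube containing $x$ in the grid of size $k$. Average $\sum_jw_j(x)\Psi(W_j,X_j)$ over these packets. Using one half of the auxiliary sample, give each of the first $n_*$ treated units in fold 2 two replicates $Z_i,Z_i'$ at $X_i$.

**Fitting.** Starting from $\theta_0=0$, compute

$$
\theta_i=\theta_{i-1}+\eta Z_i\big(Y_i-\langle Z_i',\theta_{i-1}\rangle\big),\qquad \bar\theta=\frac1{n_*}\sum_{i=1}^{n_*}\theta_i. \tag{1}
$$

Using the other half of the auxiliary sample, give each unit in fold 3 one replicate $Z_i''$ at $X_i$. Its prediction is $\hat g_i=\langle\bar\theta,Z_i''\rangle$.

The two independent replicates in (1) remove attenuation bias. The finite number of steps regularizes those directions of the link that the data do not identify.

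### 4.5 Nonlinear Links

Now let $W$ take values in any measurable space. It may, for example, be the vector of item responses on a questionnaire. Let $\mathcal H$ be a known separable RKHS of functions of $(w,x)$, with measurable kernel $\mathsf K$.

**Theorem 5 (Unknown nonlinear link).** *Keep A.1–A.4 and the error model for $Y$. In place of A.5, A.6 and the error model for $W$, assume that $\nu_Y^t\in\mathcal C^s(L)$, that $\pi\in\mathcal C^p(L)$, that $\mathbb E[\mathsf K((W,X),(W,X))\mid X,T,S=1]\le L$, and that*

$$
\nu_Y^t(x)=\mathbb E[\varphi(W,X)\mid X=x,T=t,S=1]
$$

*for an unknown $\varphi$ with $\|\varphi\|_{\mathcal H}\le L$. Run Section 4.4 with $\ell=\infty$ and $\Psi(w,x)=\mathsf K(\cdot,(w,x))$. Then the upper bound of Theorem 3, and Theorem 4, hold with $\ell=\infty$.*

*The exponent is minimax if $W$ is real, $\mathcal H$ contains $(w,x)\mapsto w$, $\mathsf K((w,x),(w,x))\lesssim1+w^2$, and $L$ is large enough.*

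The conditions on the kernel hold for the linear kernel plus any bounded kernel. The lower bound uses only the links $w$ and $2w$. In exponent, an entire RKHS ball of links therefore costs no more than uncertainty between two conversion factors.

## 5 A Worked Example

Take $d=10$, $s=p=2$ and $\ell=4$. The table gives the exponent $r$ in the minimax error $n^{-r+o(1)}$.

| Auxiliary size $N$ | Primary only | Unknown link | Known link |
|---|---|---|---|
| $n$ | 0.400 | 0.400 | 0.400 |
| $n^{1.25}$ | 0.400 | 0.450 | 0.450 |
| $n^{1.5}$ | 0.400 | 0.478 | 0.500 |
| $n^{1.7}$ | 0.400 | 0.500 | 0.500 |

Knowing the link does not change the exponent until $\gamma$ exceeds $1.25$. Wald intervals are valid without that knowledge once $\gamma>1.7$. For comparison, multiply the two-stage regression bound of Parikh et al. by the usual propensity rate $n^{-p/(2p+d)}$. The resulting bound on the remainder has exponent at most $2/9+1/7\approx0.365$, however large $N$ is.

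## 6 Discussion & Conclusion

**Summary.** In the Hölder model A.1–A.6, an auxiliary study with a different outcome and an unknown link can reduce the minimax error for the ATE by a power of the sample size. Theorem 3 gives that power. Corollary 2 gives the auxiliary sample size beyond which standard inference is restored.

**Limitations & Future Work.** The gains concern primary studies with an unknown propensity score. A trial with known assignment probabilities and complete follow-up already admits root-$n$ estimation. Our bounds leave a factor $n^{o(1)}$ undetermined, and they do not settle root-$n$ estimability exactly at the thresholds. The lower bounds use rough covariate densities, so smooth densities may permit faster rates. The estimator needs the smoothness indices, a link that lies in the assumed class, and both arms in the auxiliary study. Its logarithmic tuning was chosen for the proofs, and we make no claim about moderate samples.

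## References

- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
- Chen, X., Roy, A., Hu, Y. and Balasubramanian, K. (2024). Stochastic optimization algorithms for instrumental variable regression with streaming data. arXiv:2405.19463.
- Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.
- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
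- Li, H. H. (2026). Transporting treatment effects by calibrating large-scale observational outcomes. arXiv:2605.07285.
- McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
- Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Parikh, H., Nguyen, T. Q., Stuart, E. A., Rudolph, K. and Miles, C. (2025). A cautionary tale on integrating studies with disparate outcome measures for causal inference. arXiv:2505.11014.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
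- Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.
- Shirota, S. (2026). Functional-specific information borrowing under limited overlap. arXiv:2610.41753.
- Singh, R., Sahani, M. and Gretton, A. (2019). Kernel instrumental variable regression. *NeurIPS*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, N., Josey, K., Bekelman, D. and Barnatchez, K. (2026). Adaptive data fusion with misaligned outcomes using control variates. arXiv:2612.17615.

## Appendix A: Upper Bounds (Theorems 1–5)

Fix the treated arm and one rotation of the folds. Let $P$ be the law of $X$ among treated primary units. Its density is bounded above and below. Norms of functions are $L^v(P)$ norms. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$, as is $e^{-c'b}$ for any $c'>0$.

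### Reduction to independent packets

Extend each sample from which packets or training units are drawn to an infinite i.i.d. sequence. The successive units, or successive treated units, that fall in the cubes of a grid then form independent i.i.d. lists. If the estimator draws from these lists, its packets are independent and the records $(X_i,Y_i,Z_i,Z_i')$ are i.i.d. Moreover $Y_i$, $Z_i$ and $Z_i'$ are independent given $X_i$.

This idealized estimator equals the actual one unless an original sample runs out. By binomial tail bounds and a union bound over polynomially many cubes, that event has negligible probability:

- Step 1 needs $b^2$ units per cube, against an expected supply $\gtrsim b^3$.
- The direct fits in Step 2 need $b^4$, against $\gtrsim b^5$.
- Fold 2 needs $n_*$ treated units, against an expected supply of at least $\epsilon\lfloor n/3\rfloor$.
- Since $k\ge n$, no matching cube holds more than $b$ of the primary units being matched, outside a negligible event. The demand per cube is then at most $2Mb^2\le2N/(kb)$, against an expected supply $\gtrsim N/k\ge b^8$.

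As $\hat\tau$ and $\tau$ are bounded, it suffices to study the idealized estimator.

**Lemma 1.** *Consider a packet of size $v\ge b$ in a grid whose size $k'$ is at most polynomial in $n$. Then $|w_j(x)|\lesssim1/v$. Suppose the responses $V_j$ have bounded conditional variance and conditional mean $f(X_j)$, with $f\in\mathcal C^{s'}(C)$ and $s'\le\max\{s,p\}$. Then $\sum_jw_j(x)V_j$ estimates $f(x)$ with bias $O(k'^{-s'/d})$ and mean squared error $O(1/v+k'^{-2s'/d})$.*

*Proof.* The basis $\mathbf p$ is bounded, which gives the bound on the weights. The packet covariates have density at least $\epsilon^3$ relative to the uniform law on their cube. Hence $\mathbb E\hat\Omega\succeq\epsilon^3I$, and Hoeffding's inequality shows that the weights are set to zero with negligible probability. Otherwise they reproduce polynomials, and Taylor's theorem gives $\sum_jw_j(x)f(X_j)=f(x)+O(k'^{-s'/d})$. The variance given the covariates is $O(1/v)$. ∎

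**Lemma 2.** *The function $\hat a$ is bounded by $2/\epsilon$ and is independent across cubes. Also $\|\mathbb E\hat a-a\|_\infty\lesssim(n/b^3)^{-p/d}$. If $p>0$, then $\sup_x\mathbb E\{\hat a(x)-a(x)\}^2\to0$.*

*Proof.* The first two claims are immediate, and boundedness settles the case $p=0$. Let $p>0$. By Hoeffding's inequality given the covariates, clipping occurs with negligible probability. Lemma 1 therefore gives $\bar\pi:=\mathbb E\hat\pi_i=\pi+O((n/b^3)^{-p/d})$, and $\hat\pi_i(x)\to\pi(x)$ in mean square, uniformly in $x$. By independence,

$$
\mathbb E\hat a=\{1-(1-\bar\pi)^{b+1}\}/\bar\pi ,
$$

which proves the bias bound. Consistency follows from Minkowski's inequality and

$$
|\hat a-a|\le\sum_{j=1}^b(1-\epsilon/2)^{j-1}\sum_{i\le j}|\hat\pi_i-\pi|+(1-\epsilon)^{b+1}/\epsilon. \qquad ∎
$$

### What is needed from the outcome prediction

Let $e$ be $1$, $e_a$ or $e_c$ according to the scenario, and put $\rho=n^{-\min\{se/d,\,1/2\}}$. This agrees with Section 4.4. For a unit in fold 3, let $\tilde g(x)$ be the mean of $\hat g_i$ given $X_i=x$ and the training data. We will prove

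$$
\mathbb E\{\hat g_i-g(X_i)\}^2\lesssim b^{-4}, \tag{2}
$$

$$
\mathbb E\Big\{\int f\,(\tilde g-g)\,dP\Big\}^2\lesssim b^{C}\rho^2\|f\|_2^2\quad\text{for every nonrandom }f. \tag{3}
$$

**These bounds imply the theorems.** Let $\psi_i^1=g(X_i)+T_ia(X_i)\{Y_i-g(X_i)\}$. Suppressing the argument $X_i$,

$$
\Delta_i:=\hat\psi_i^1-\psi_i^1=(1-T_i\hat a)(\hat g_i-g)+T_i(\hat a-a)(Y_i-g).
$$

By (2) and Lemma 2, $\mathbb E\Delta_i^2$ is bounded, and it tends to zero if $p>0$. Given the training data, the $\Delta_i$ in fold 3 are i.i.d. with mean

$$
\Pr(T=1\mid S=0)\int(a-\hat a)(\tilde g-g)\,dP .
$$

Split $a-\hat a$ into $a-\mathbb E\hat a$ and $\mathbb E\hat a-\hat a$. By (3) and Lemma 2, the first part contributes a second moment $\lesssim b^Cn^{-2p/d}\rho^2$. The second part is bounded, centered, independent of $\tilde g$, and independent across cubes of mass $O(b^3/n)$. By Cauchy–Schwarz in each cube and (2), it contributes

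$$
\lesssim \frac{b^3}{n}\,\mathbb E\|\tilde g-g\|_2^2\lesssim\frac1{nb}.
$$

The fold average $\bar\Delta$ therefore satisfies

$$
\mathbb E\bar\Delta^2\lesssim\frac{\mathbb E\Delta_i^2+b^{-1}}{n}+b^Cn^{-2p/d}\rho^2. \tag{4}
$$

Sum over arms and rotations, and use that $\psi$ has bounded variance. Clipping cannot increase the error, since $|\tau|\le2L^2$. This gives risk at most $n^{-r(e)+o(1)}$.

If $p>0$ and $p+se>d/2$, the right side of (4) is $o(1/n)$ and clipping is inactive with probability tending to one. This is the expansion in Theorem 4. The score $\psi$ has a bounded fourth moment and variance at least $4$. Also $\mathbb E(\hat\psi_i-\psi_i)^2\to0$, so the sample variance of the scores is uniformly consistent. The Berry–Esseen theorem then gives uniform coverage.

**The direct fits satisfy (2) and (3).** Since $\ell\ge s$, we have $g\in\mathcal C^s(C)$. The direct fits use a grid of size $k'\asymp n^e/b^5$, with $e=1$ or $e=e_a$. Lemma 1 gives (2). Lemma 1 and independence across cubes bound the left side of (3) by $C(k'^{-2s/d}+1/k')\|f\|_2^2$, as required.

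This also covers an unknown link with $e_*\le1$. In that case $e_c=1$ or $s\ge d/2$, so $\rho$ is the same as for $e=1$. It remains to treat $e_*>1$.

### Properties of the replicates

Put

$$
\sigma=1-\frac{2\ell_*}{d}\in[0,1),\qquad q=\frac1\sigma\in(1,\infty],\qquad q'=\frac1{1-\sigma},\qquad \Xi=\max\{1,m^{2\sigma-1}\}.
$$

The definition of $e_*$ gives $K\le N$ and $K^{1+4s/d}\le nN$. Hence $M\ge b^5$ and $nM\rho^4\gtrsim1$. Since $m^{\sigma-1}\asymp\rho^2$ and $m\le n$, we obtain

$$
m^\sigma\asymp m\rho^2\le n\rho^2,\qquad \Xi\lesssim nM\rho^4. \tag{5}
$$

For a replicate $Z$ at $x$, let $F(x)=\mathbb EZ$ and $\Gamma(x)=\mathbb E[Z\otimes Z]$. Let $\Gamma_1(x)$ be the second moment of the contribution of a single packet. Since $Z$ averages $M$ independent packets,

$$
F\otimes F\preceq\Gamma\preceq\Gamma_1,\qquad \Gamma\preceq F\otimes F+\Gamma_1/M. \tag{6}
$$

For $u\ge0$, write $\Gamma[u]=\int u\,\Gamma\,dP$, and likewise $\Gamma_1[u]$. Let $\|\cdot\|_{S_v}$ be the Schatten norm, that is, the $\ell^v$ norm of the singular values. Define an operator $A$ into $L^2(P)$ by $(A\theta)(x)=\langle\theta,F(x)\rangle$.

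**Lemma 3.** *The following hold with $J=C\log n$.*

1. *$\operatorname{tr}\Gamma_1(x)\le Jm^\sigma$ for all $x$.*
2. *$\|\Gamma_1[u]\|_{S_{q'}}\le J\|u\|_{q'}$ and $\|\Gamma_1[u]\|_{S_q}\le J\,\Xi\,\|u\|_q$ for all $u\ge0$.*
3. *There is $\theta^*$ with $\|\theta^*\|^2\le J$ such that $h=g-A\theta^*$ satisfies $\|h\|_\infty^2\lesssim\lambda$, and $\operatorname{Var}\langle\theta^*,Z\rangle\lesssim1/M$ at every $x$.*

*Proof.* The grids are nested and $k\ge m$. So the level-$l$ part of a packet at $x$ is supported on the coordinates of the level-$l$ cube containing $x$. Its expected squared norm is $O(m_l^\sigma)$. Summing over the $O(\log n)$ levels proves claim 1.

The level-$l$ diagonal block of $\Gamma_1[u]$ is itself block diagonal over the cubes $Q$ of that level. By Hölder's inequality, the block for $Q$ has trace

$$
\lesssim m_l^\sigma\int_Qu\,dP\lesssim m_l^{\sigma-1+1/v}\|u1_Q\|_v,\qquad 1\le v\le\infty .
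$$

The level-$l$ block thus has $S_v$ norm $\lesssim m_l^{\sigma-1+1/v}\|u\|_v$.

Let $\Pi_l$ be the projection onto level $l$. Any positive operator $G$ equals $\sum_lG^{1/2}\Pi_lG^{1/2}$, and the $l$th term has the same nonzero eigenvalues as $\Pi_lG\Pi_l$. Hence $\|G\|_{S_v}\le\sum_l\|\Pi_lG\Pi_l\|_{S_v}$. Taking $v=q'$ and $v=q$ proves claim 2.

Let $\alpha_l$ be a piecewise Taylor approximation to $\alpha$ of degree less than $\ell_*$ on level $l$, with $\alpha_{-1}=0$. Then $\alpha_l-\alpha_{l-1}$ is piecewise polynomial on level $l$ and is $O(m_l^{-\ell_*/d})$ uniformly. Its coefficients in $\Phi_l$ therefore have norm $O(1)$. The same is true for $\beta$. Collecting all these coefficients gives $\|\theta^*\|^2\le J$ and

$$
\langle\theta^*,\Psi(w,x)\rangle=\{\alpha(x)+O(\rho)\}\,w+\beta(x)+O(\rho).
$$

For a treated auxiliary unit, this has conditional mean $g(x)+O(\rho)$ and bounded conditional variance. Lemma 1 gives $|h|\lesssim\rho+k^{-s/d}\lesssim b^4\rho$, because $e_*>1$ implies $s<d/2$. Averaging $M$ packets gives the variance bound. ∎

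In the setting of Theorem 5, $\sigma=0$, $q'=1$ and $q=\infty$. The moment condition on $\mathsf K$ gives $\operatorname{tr}\Gamma_1\lesssim1$, which implies claims 1 and 2. Claim 3 holds with $\theta^*=\varphi$, by Lemma 1. The rest of the proof uses only Lemma 3, (5) and (6), so it covers both settings.

### Analysis of the recursion

By (5) and Lemma 3, $\eta\|A^*A\|\le\eta Jm^\sigma\lesssim J/b^8$. Hence $B=I-\eta A^*A$ satisfies $0\preceq B\preceq I$. Let $H_i=\eta\sum_{t=0}^{i-1}B^t$. For $i\le n_*$ we have $A^*AH_i=I-B^i$ and $\|H_i\|\le1/\lambda$. Together with $y(1-y)^{2t}\le1/(t+1)$ on $[0,1]$, this gives

$$
\|AH_iA^*\|\le1,\qquad \|AH_i\|^2\le\frac1\lambda,\qquad \|AB^t\|^2\le\frac1{\eta(t+1)}. \tag{7}
$$

Let $\xi_i$ be $Z_i(Y_i-\langle Z_i',\theta_{i-1}\rangle)$ minus its mean given the past. That mean is $A^*(g-A\theta_{i-1})$. Solving (1) gives $\theta_i-\theta^*=\mu_i+D_i$, where

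$$
\mu_i=-B^i\theta^*+H_iA^*h,\qquad D_i=\eta\sum_{j=1}^iB^{i-j}\xi_j .
$$

Bars denote averages over $1\le i\le n_*$.

**Step 1: the mean.** The average of the $B^i$ is $\lambda H_{n_*}B$. By (7) and Lemma 3,

$$
\|\mu_i\|^2\lesssim J,\qquad \|A\bar\mu\|_2^2\lesssim J\lambda. \tag{8}
$$

**Step 2: stability.** Define

$$
U_i(x)=\mathbb E\big[(Y_i-\langle Z_i',\theta_{i-1}\rangle)^2\mid X_i=x\big],\qquad V_i(x)=\mathbb E\langle D_i,\Gamma(x)D_i\rangle .
$$

Conditional independence gives $\mathbb E[\xi_i\otimes\xi_i]\preceq\Gamma[U_i]$. By claim 3 of Lemma 3,

$$
U_{i+1}\le3\{C+\langle\mu_i,\Gamma\mu_i\rangle+V_i\}.
$$

By claim 2 and duality, the function $\langle\mu_i,\Gamma\mu_i\rangle$ has $L^q$ norm at most $J\|\mu_i\|^2\lesssim b$. Thus

$$
\|U_{i+1}\|_q\le Cb+3\|V_i\|_q. \tag{9}
$$

For $u,u'\ge0$, (6) gives

$$
\operatorname{tr}\big(\Gamma[u']B^t\Gamma[u]B^t\big)\le\iint u'(x)u(y)\langle F(x),B^tF(y)\rangle^2\,dP(x)\,dP(y)+\frac3M\operatorname{tr}\big(\Gamma_1[u']B^t\Gamma_1[u]B^t\big).
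$$

The kernel in the double integral is symmetric and nonnegative. Its integral over $y$ is $\|AB^tF(x)\|_2^2\le Jm^\sigma/\{\eta(t+1)\}$. Apply Schur's test to the first term, and Hölder's inequality for Schatten norms to the second. The right side is then at most

$$
\Big\{\frac{Jm^\sigma}{\eta(t+1)}+\frac{3J^2\Xi}{M}\Big\}\|u'\|_{q'}\|u\|_q .
$$

The $\xi_j$ are martingale differences, so

$$
\int u'V_i\,dP\le\eta^2\sum_{j\le i}\operatorname{tr}\big(\Gamma[u']B^{i-j}\Gamma[U_j]B^{i-j}\big).
$$

Take the supremum over $\|u'\|_{q'}\le1$ and use (5):

$$
\|V_i\|_q\le\Big\{\eta Jm^\sigma(1+\log n)+\frac{3J^2\Xi}{n_*M\lambda^2}\Big\}\max_{j\le i}\|U_j\|_q\lesssim b^{-7}\max_{j\le i}\|U_j\|_q .
$$

Since $V_0=0$, induction with (9) yields

$$
\max_{i\le n_*}\|U_i\|_q\lesssim b,\qquad \max_{i\le n_*}\|V_i\|_q\lesssim b^{-6}. \tag{10}
$$

**Step 3: proof of (2).** The primary covariate law is comparable to $P$. Write $\bar\theta=\theta^*+\bar\mu+\bar D$. Use Lemma 3 for $\theta^*$, (6) for $\bar\mu$, and Jensen's inequality for $\bar D$. Noting that $\|\Gamma_1[1]\|\le J$, we get

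$$
\mathbb E\{\hat g_i-g(X_i)\}^2\lesssim\lambda+\frac1M+\|A\bar\mu\|_2^2+\frac{J\|\bar\mu\|^2}{M}+\max_j\|V_j\|_1 .
$$

This is $O(b^{-4})$ by (8) and (10), since $M\ge b^5$ and $\lambda$ is polynomially small.

**Step 4: proof of (3).** Here $\tilde g-g=A\bar\mu-h+A\bar D$. The nonrandom part has squared norm $O(J\lambda)$. Let $\|f\|_2=1$ and $v_j=H_{n_*-j+1}A^*f$. Then

$$
\int f\,A\bar D\,dP=\frac1{n_*}\sum_{j=1}^{n_*}\langle v_j,\xi_j\rangle .
$$

By (7), $\|Av_j\|_2\le1$ and $\|v_j\|^2\le1/\lambda$. Hence $\|Av_j\|_\infty^2\le Jm^\sigma/\lambda\le m$. Interpolating between $L^1$ and $L^\infty$ gives $\|(Av_j)^2\|_{q'}\le m^\sigma$. By (6), Lemma 3, (10) and (5),

$$
\begin{aligned}
\mathbb E\Big(\int f\,A\bar D\,dP\Big)^2
&\le\frac1{n_*}\max_j\Big\{\int U_j(Av_j)^2\,dP+\frac{\|\Gamma_1[U_j]\|_{S_q}}{M\lambda}\Big\}\\
&\lesssim\frac bn\Big(m^\sigma+\frac{J\,\Xi}{M\lambda}\Big)\lesssim b\rho^2 .
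\end{aligned}
$$

This proves (3), and with it all the upper bounds and Theorem 4. ∎

## Appendix B: Lower Bounds (Theorems 1–3 and 5)

Symbols introduced for the estimators are redefined in this appendix. Throughout, $\beta=0$, $\nu_W^0=0$, and the auxiliary propensity score is $1/2$.

**The root-$n$ bound.** Take $\alpha=1$, $\pi=1/2$, $\nu_W^1(x)=x_1$ and a uniform auxiliary design. Compare the primary covariate densities $1\pm cn^{-1/2}(x_1-1/2)$. The values of $\tau$ differ by order $n^{-1/2}$, and the Kullback–Leibler divergence between the samples is $O(c^2)$. Hence $R_a\gtrsim n^{-1/2}$. From now on we need only consider exponents below $1/2$, so we may assume $p<d/2$.

### Common ingredients

**Grids.** Fix $\iota>0$ and a value $e\ge1$ to be specified. Take a coarse grid of size $m\asymp n^{1+\iota}$, with cubes $G$, and a fine grid of size $k\asymp n^{e+2\iota}$, with cubes $Q$. For a small constant $c_0>0$, put

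$$
\delta=c_0m^{-p/d},\qquad \rho=c_0k^{-s/d}.
$$

Halve every cube along the first coordinate. Let $\chi(x)=\pm1$ indicate which half of its coarse cube contains $x$. Define $\chi'(x)$ in the same way for fine cubes.

Take a smooth $[0,1]$-valued bump that is compactly supported inside one half of the unit cube and equals one on an open set. Let $B_0$ be the sum of this bump and its translate to the other half. Let $B$ consist of a rescaled copy of $B_0$ in each coarse cube. Call a fine cube *active* if $B=1$ on it. Let $B'$ consist of a rescaled copy of $B_0$ in each active cube, and be zero elsewhere. Since $k/m\to\infty$, the active cubes have total volume of order one. They are equally numerous in the two halves of each coarse cube.

**Moment matching.** Fix a large integer $D$. Constants may now depend on $D$ and $\iota$. Let $\mathbb E_0$ denote expectation for independent $u\sim\mathrm{Unif}[0,1/4]$ and $z\sim\mathrm{Unif}[-1,1]$. There are functions $h$ and $\kappa$, bounded by one in absolute value, such that

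$$
\begin{aligned}
&\mathbb E_0[h(u)u^j]=0\quad(0\le j\le D), && c_h:=\mathbb E_0\frac{h(u)}{1-u^2}>0,\\
&\mathbb E_0[\kappa(z)z^j]=0\quad(0\le j\le D,\ j\ne1), && c_\kappa:=\mathbb E_0[\kappa(z)z]>0 .
\end{aligned}\tag{11}
$$

To obtain them, project $1/(1-u^2)$ and $z$ onto the listed monomials and rescale the residuals, which are nonzero. We will use that $1/(1-u^2)$ is the average of $1/(1+u)$ and $1/(1-u)$.

**Primary design.** Given $u_G\in[0,1/4]$, put $\Lambda(x)=1+u_G\chi(x)$ on $G$. It takes a constant value $\Lambda_Q$ on each fine cube. Define a density for $(X,T)$ by

$$
f_0(x,t)=c_*\{\Lambda(x)+(1-t)\delta B(x)\},\qquad c_*=\Big(2+\delta\int B\Big)^{-1}. \tag{12}
$$

Its propensity score is $\pi=1/(2+\delta B/\Lambda)$. The function $\Lambda$ is constant on the support of each bump, so derivatives of $\pi$ of order $j\ge1$ are $O(\delta m^{j/d})$. Thus $\pi\in\mathcal C^p(L)$ for small $c_0$. For the same reason, the outcome regressions below lie in $\mathcal C^s(L)$. All designs below satisfy A.2 and A.3.

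**Testing.** We use two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). Under each prior below, $\tau$ is a sum of $m$ independent terms of size $O(\rho/m)$. Its standard deviation is $O(\rho m^{-1/2})=o(\rho\delta)$, because $p<d/2$.

Suppose two such priors have means of $\tau$ that differ by $\gtrsim\rho\delta$, while their marginal data laws have total variation distance $o(1)$. Consider the test that picks the prior mean nearer to $\hat\tau$. Its two error probabilities sum to at least $1-o(1)$. By Chebyshev's inequality, the minimax risk is then

$$
\gtrsim\rho\delta\asymp n^{-(p+se)/d-\iota(p+2s)/d}.
$$

Since $\iota$ is arbitrary, the risk is at least $n^{-(p+se)/d-o(1)}$.

### Bound I: the size of the auxiliary sample

Let $\alpha=1$ be known, and take $e=e_a$. The primary design is (12). On a fine cube $Q$, the auxiliary covariate density and treated regression are

$$
\Lambda'(x)=1+u'_Q\chi'(x),\qquad \nu_W^1(x)=\rho z_QB'(x)/\Lambda'(x).
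$$

Define two priors, indexed by $\pm$, that are independent across coarse cubes. Draw $u_G$ uniformly from $[0,1/4]$, and then $\zeta_G\in\{-1,1\}$ with conditional mean $\pm h(u_G)$. Given these, draw $(u'_Q,z_Q)$ independently for $Q\subset G$, with density

$$
1+\frac{\zeta_G}{2\Lambda_Q}\,h(u')\kappa(z)
$$

relative to the uniform law on $[0,1/4]\times[-1,1]$.

**Separation.** Since $B=1$ on active cubes, $\tau=c_*\int\nu_W^1\,(2\Lambda+\delta)$. By (11),

$$
\mathbb E\Big[\int_Q\nu_W^1\ \Big|\ u_G,\zeta_G\Big]=\frac{\rho\,\zeta_G\,c_\kappa c_h}{2\Lambda_Q}\int_QB'.
$$

Now $\mathbb E\zeta_G=0$, and $\mathbb E[\zeta_G/\Lambda]$ averages to $\pm c_h$ over the two halves of $G$. Hence

$$
\mathbb E\tau=\pm\tfrac12c_*c_\kappa c_h^2\,\rho\delta\int B' ,
$$

so the prior means differ by order $\rho\delta$.

**Indistinguishability.** Let $\mathcal E$ be the event that each coarse cube has at most $D$ primary units and each fine cube has at most $D$ auxiliary units. Then

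$$
\Pr(\mathcal E^c)\le m(Cn/m)^{D+1}+k(CN/k)^{D+1}.
$$

Choose $D$ so that this bound and $N\rho^{D+1}$ both tend to zero.

Write $V_i$ for the observed outcome in either study and $\phi$ for the standard normal density. For a fine cube, define

$$
\mathcal L_Q(u',z)=\prod_{\text{auxiliary }j\in Q}\Lambda'(X_j)\prod_{\text{treated }i\in Q}\phi\Big(V_i-\frac{\rho zB'(X_i)}{\Lambda'(X_i)}\Big),
$$

where the second product covers both studies. Put $A_Q=\mathbb E_0\mathcal L_Q$ and $A_Q'=\mathbb E_0[h(u')\kappa(z)\mathcal L_Q]$. Given the coarse variables, and up to factors free of all parameters, the data density is

$$
\prod_{\text{primary }i}\{\Lambda(X_i)+(1-T_i)\delta B(X_i)\}\ \prod_G\prod_{Q\subset G}\Big(A_Q+\frac{\zeta_G}{2\Lambda_Q}A_Q'\Big). \tag{13}
$$

Work on $\mathcal E$, and suppose that $Q$ contains no treated primary unit. Expand $\mathcal L_Q$ in $z$ to order $D$. By (11), only the linear term and the remainder contribute to $A_Q'$. The linear coefficient is

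$$
\rho\prod_{\text{treated }i\in Q}\phi(V_i)\ \sum_{\text{treated }i\in Q}V_iB'(X_i)\prod_{\text{auxiliary }j\in Q,\ j\ne i}\Lambda'(X_j).
$$

This is a polynomial in $u'$ of degree less than $D$, so $h$ annihilates it. The remainder has $L^1$ norm $O(\rho^{D+1})$ in the outcomes, because the Gaussian mean vector has norm $O(\rho)$. Therefore $\int|A_Q'|\lesssim\rho^{D+1}$.

For every $Q$, integration over the outcomes gives $\int A_Q'=0$ and $\int A_Q\ge(3/4)^D$. Thus, given the design and the coarse variables, the factors indexed by $Q$ in (13), each divided by $\int A_Q$, are the densities of independent blocks of outcomes.

Delete $A_Q'$ from every cube that has no treated primary unit. At most $N$ of the deleted terms are nonzero. The deletion therefore changes the law on $\mathcal E$ by $O(N\rho^{D+1})=o(1)$ in total variation.

Each remaining denominator $\Lambda_Q$ cancels against the factor $\Lambda(X_i)$ of a treated primary unit in $Q$. Since $\zeta_G^2=1$, the modified density is a product over $G$ of expressions

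$$
P_0(u_G)+\zeta_GP_1(u_G),
$$

where $P_0$ and $P_1$ are polynomials of degree at most $D$ with data-dependent coefficients. By (11), $\mathbb E[\zeta_GP_1(u_G)]=\pm\mathbb E_0[hP_1]=0$. The two modified marginal laws thus coincide on $\mathcal E$, and the original ones are $o(1)$ apart.

It follows that $R_a\ge n^{-r(e_a)-o(1)}$, which completes Theorem 2. The argument remains valid with no auxiliary units and $e=1$, which completes Theorem 1.

### Bound II: the smoothness of the link

Set $\nu_W^1=1$ and fix a uniform auxiliary design, so that the auxiliary data carry no information. Run Bound I with no auxiliary units, with $e=1$, and with $s$ replaced by $\ell$. Let $\alpha$ be one plus the random regression function constructed there. Then $\alpha\in\mathcal C^\ell(L)$. The records $(X,T,Y-T)$ follow the primary law of Bound I, and $\tau$ is shifted by one. Hence

$$
R_b\ge n^{-r(\ell/s)-o(1)} .
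$$

### Bound III: the unknown conversion factor

Let $e=\max\{1,(1+\gamma)d/(d+4s)\}$. We show that $R_b\ge n^{-r(e)-o(1)}$. If $e>\gamma$, then $e\ge e_a$ and this follows from Bound I. So assume $e\le\gamma$. Then $e(1+4s/d)\ge1+\gamma$ implies $4se/d\ge1$. These two inequalities give

$$
n\rho^4(1+N/k)\to0. \tag{14}
$$

Put $\omega=B'\chi'$, which integrates to zero on each fine cube. Draw independent fair signs $z_Q$. Independently of them and across coarse cubes, draw $(u_G,\zeta_G)$ with density $1+h(u)\kappa(\zeta)$ relative to the uniform law on $[0,1/4]\times[-1,1]$.

The auxiliary design is uniform, and $\nu_W^1=\rho z_Q\omega$ on $Q$. The primary design has density

$$
f_0(x,t)\Big\{1+\frac{\zeta_Gz_Q\,\omega(x)}{4\Lambda(x)}\Big\},\qquad x\in Q\subset G .
$$

It integrates to one, because $\Lambda$ and $B$ are constant on active cubes. Its propensity score is that of (12). Let $\mathbb P_\alpha$ be the marginal law of the data when the link is the constant $\alpha\in\{0,1,2\}$.

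**Separation.** Direct integration and (11) give

$$
\tau=\frac{\alpha c_*\rho}{4}\sum_G\zeta_G\int_G\omega^2\Big(2+\frac\delta\Lambda\Big),\qquad \mathbb E\tau=\frac{\alpha c_*c_\kappa c_h}{4}\,\rho\delta\int\omega^2 .
$$

The means for $\alpha=1$ and $\alpha=2$ differ by order $\rho\delta$. It remains to show that $\mathbb P_1$ and $\mathbb P_2$ are both $o(1)$ from $\mathbb P_0$.

**Reduction to posterior means.** Let $\mathcal D$ consist of all data except the outcomes of treated primary units. Its law does not depend on $\alpha$. Let $\mathcal E$ now be the event that each coarse cube has at most $D$ primary units. For large $D$, $\Pr(\mathcal E^c)\to0$.

Given $\mathcal D$, the parameters of different coarse cubes are independent. The treated primary outcomes in $G$ follow a mixture of laws $\mathcal N(\mathbf v,I)$, where $\mathbf v_i=\alpha\rho z_{Q(i)}\omega(X_i)$ and $Q(i)$ is the fine cube of unit $i$. Under $\mathbb P_0$ they follow $\mathcal N(0,I)$.

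Let $\tilde{\mathbf v}$ be a second, independent draw from the posterior. On $\mathcal E$, the chi-squared divergence between these two conditional laws is

$$
\mathbb E\big[e^{\langle\mathbf v,\tilde{\mathbf v}\rangle}\mid\mathcal D\big]-1\le\big\|\mathbb E[\mathbf v\mid\mathcal D]\big\|^2+C\rho^4 .
$$

This also bounds their Kullback–Leibler divergence. Summing over the at most $n$ occupied coarse cubes, the full conditional divergence satisfies

$$
\mathrm{KL}(\mathcal D)\lesssim n\rho^4+\rho^2\sum_{\text{treated primary }i}\mathbb E[z_{Q(i)}\mid\mathcal D]^2\qquad\text{on }\mathcal E. \tag{15}
$$

**The primary design does not reveal these signs.** Given the auxiliary data alone, the $z_Q$ are independent, with means that we denote by $\mu_Q$. The $(u_G,\zeta_G)$ retain their prior and remain independent of the $z_Q$. Write $\mathbb E_{(\mu)}$ for expectation under this product law.

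The likelihood of the primary design in $G$ is proportional to

$$
\mathcal L=\prod_{\text{primary }j\in G}\{\Lambda_j+(1-T_j)\delta B_j\}\Big\{1+\frac{\zeta_Gz_{Q(j)}\omega_j}{4\Lambda_j}\Big\},
$$

where a subscript $j$ denotes evaluation at $X_j$. On $\mathcal E$, it is bounded above and below by positive constants. For a treated unit $i$ in $G$,

$$
\mathbb E[z_{Q(i)}\mid\mathcal D]=\mathbb E_{(\mu)}[z_{Q(i)}\mathcal L]\big/\mathbb E_{(\mu)}[\mathcal L].
$$

We claim that the numerator vanishes when $\mu=0$. The prior density of $(u_G,\zeta_G)$ has the two terms $1$ and $h\kappa$. The first contributes zero, because $\mathcal L$ is unchanged when $\zeta_G$ and all the $z_Q$ change sign.

For the second term, $\mathcal L$ has degree at most $D$ in $\zeta_G$, so $\kappa$ extracts its linear coefficient. Averaging over the signs then keeps only those $j$ with $Q(j)=Q(i)$. For these $\Lambda_j=\Lambda_i$, and the denominator cancels because $T_i=1$. What remains is

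$$
\frac{c_\kappa}{4}\Big(\sum_{j:\,Q(j)=Q(i)}\omega_j\Big)\ \mathbb E_0\Big[h(u)\prod_{l\in G,\ l\ne i}\{\Lambda_l+(1-T_l)\delta B_l\}\Big],
$$

which is zero by (11). This proves the claim.

The numerator is the expectation of a bounded function that involves only the signs $z_{Q(j)}$ of primary units in $G$. Comparing their law under $\mu$ with their law under $\mu=0$ gives

$$
\big|\mathbb E[z_{Q(i)}\mid\mathcal D]\big|\lesssim\sum_{\text{primary }j\in G}|\mu_{Q(j)}|\qquad\text{on }\mathcal E. \tag{16}
$$

**The auxiliary data reveal little.** By Pinsker's inequality, $\mathbb E\mu_Q^2$ is at most twice the mutual information between $z_Q$ and the auxiliary data in $Q$. That information is at most the expected divergence of those data from the law with pure-noise outcomes, which is at most $\rho^2N/(2k)$. Hence $\mathbb E\mu_Q^2\le\rho^2N/k$.

Given the parameters, a primary covariate is independent of the auxiliary data and falls in any given fine cube with probability $O(1/k)$. Therefore $\mathbb E\mu_{Q(j)}^2\lesssim\rho^2N/k$. Combining this with (14), (15) and (16),

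$$
\mathbb E[1_{\mathcal E}\,\mathrm{KL}(\mathcal D)]\lesssim n\rho^4(1+N/k)\to0 .
$$

By Pinsker's inequality, the total variation distance between $\mathbb P_\alpha$ and $\mathbb P_0$ tends to zero. This proves Bound III.

### Conclusion of the proofs

Bounds I–III and $R_b\ge R_a$ give $R_b\ge n^{-r(e)-o(1)}$ for

$$
e=\min\Big\{\max(1,\gamma),\ \frac\ell s,\ \max\Big(1,\frac{(1+\gamma)d}{d+4s}\Big)\Big\}.
$$

This equals $e_c$ because $\ell\ge s$. Since $R_b\le R_c$, Appendix A completes Theorem 3.

The root-$n$ bound and Bounds I and III place their priors only on the links $w$ and $2w$, with Gaussian $W$ of bounded mean. Under the final conditions of Theorem 5, these laws belong to its model. They give its lower bound. ∎
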